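# A Quadratic Speedup from Participation Feedback in Federated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication can be saved by controlling client participation in ADMM-based federated learning. Cummins, Er and Muehlebach report that their controller, FedBack, saves up to 50% of the participation events used by random selection. We show that the saving can approach 100%. For each number $N\ge3$ of clients, we construct five-dimensional least-squares problems with condition number $\kappa$ on which ADMM with exact local solves needs $\Omega(\kappa^{1/2})$ events to reach a fixed accuracy, under every i.i.d. sampling law and every penalty. FedBack, with a suitable gain, a small penalty and target rates $0.15$ and $1$, needs $O(\kappa^{1/4})$ events. No participation rule attains a better order on these problems. Conversely, on convex quadratics whose local gradients at the optimum are small relative to the penalty, no rule with bounded iterates improves on uniform sampling more than quadratically. An example shows that boundedness cannot be dropped.

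**Keywords:** Federated Learning, Client Participation Control, ADMM, Lower Bounds, Parametric Damping

## 1. Introduction

In federated learning, a server trains a model by exchanging parameters with clients that keep their data locally. Exchanges are expensive, so only some clients take part in each round. They are usually drawn at random, both in FedAvg (McMahan et al., 2017) and in methods based on the Alternating Direction Method of Multipliers (ADMM), such as FedADMM (Zhou and Li, 2023).

Cummins, Er and Muehlebach (2025) replace the random draw by feedback. In their algorithm, *FedBack*, a client participates when its last upload is far from the server model, and an integral controller moves the threshold so that the client meets a target rate. Their theory concerns rate tracking and asymptotic convergence. The advantage over random selection, up to 50%, is experimental. This leaves open whether the controller has a provable advantage and how large any such advantage can be.

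Several other selection rules are known to help. Greedy selection improves the rate bounds of coordinate descent by up to the number of blocks (Nutini et al., 2015). Lazy aggregation exploits differences in smoothness between clients (Chen et al., 2018), and age-based scheduling makes participation more regular (Javani and Wang, 2025). For event-triggered ADMM, Er, Trimpe and Muehlebach (2024) prove convergence to a neighborhood on the time scale $\kappa^{1/2}$, the same scale as with full participation. We know of no earlier result in which adaptive participation beats every i.i.d. law, after tuning the penalty, by a factor that is unbounded for a fixed number of clients.

We prove such a separation for FedBack itself. The construction uses the fact that ADMM spirals slowly between two subspaces at a small angle (Bauschke et al., 2014; Poon and Liang, 2019). Known remedies change the iteration through relaxation, extrapolation or restarts (Fält and Giselsson, 2017; Poon and Liang, 2019; Applegate et al., 2023). We leave the iteration unchanged and show that FedBack's participation pattern damps the spiral. Damping an oscillator by modulating its coefficients is a classical idea in control (Jurdjevic and Quinn, 1978; Artstein, 1996). What is new is that a controller designed only to track participation rates produces the right modulation.

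Assuming exact local solves, we obtain three results:

i) On an explicit least-squares family, optimally tuned random sampling costs $\Theta(\kappa^{1/2})$ events at fixed accuracy. Suitably tuned FedBack costs $\Theta(\kappa^{1/4})$, which is optimal among all participation rules. The example uses a small penalty and keeps a minority of the clients always active. One such client suffices.

ii) On the same family, FedBack with a geometrically rescaled trigger reaches any accuracy $\varepsilon\le1/4$ in $O(\kappa^{1/4}\log(1/\varepsilon))$ rounds.

iii) For convex quadratics with small local gradients at the optimum, a rule with bounded iterates can at best take the square root of the cost of uniform sampling. Our lower bound has the optimal dependence on the size of the iterates.

Sec. 2 defines the model and the cost. Sec. 3 presents the family and the main theorem, Sec. 4 gives the analysis, and Sec. 5 concludes. Supporting proofs are in Appendix A.

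## 2. Problem Statement

We minimize $\sum_{i=1}^N f_i(\theta)$, where each $f_i$ is a quadratic with Hessian $H_i\succeq0$ and $\sum_iH_i\succ0$. Let $\omega^*$ be the minimizer and $\rho>0$ the penalty. In round $k$, each client in a set $I^k$ computes
$$\lambda_i^{k+1}=\lambda_i^k+\theta_i^k-\omega^k,\qquad \theta_i^{k+1}=\operatorname*{argmin}_\theta\ f_i(\theta)+\tfrac\rho2|\theta-\omega^k+\lambda_i^{k+1}|^2 .$$
The other clients keep their variables. The server model $\omega^k$ is the mean of the vectors $z_i^k=\theta_i^k+\lambda_i^k$. Initially $\theta_i^0=\omega^0$ and $\lambda_i^0=0$. This is the iteration of Cummins et al. (2025) with exact local solves.

The fixed point is $z_i^*=\omega^*-\nabla f_i(\omega^*)/\rho$. If $z_i$ and $\omega$ are measured from their fixed values, a participating client performs
$$z_i^+=\omega+Q_i(z_i-2\omega),\qquad Q_i:=H_i(H_i+\rho I)^{-1}.\tag{2.1}$$

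A *participation rule* is any way of choosing the sets $I^k$. It may be randomized and may use the losses and the entire history. *Random sampling* draws the $I^k$ independently from one arbitrary law on subsets, with marginals $p_i=\mathbb P(i\in I^k)$. It is *uniform* if all $p_i$ are equal and positive, which includes full participation.

*FedBack* selects client $i$ when $S_i^k=1$, where
$$S_i^k=\mathbf 1\{(1+\nu)^k|\omega^k-z_i^k|\ge\delta_i^k\},\quad \delta_i^{k+1}=\delta_i^k+K(L_i^k-\bar L_i),\quad L_i^{k+1}=(1-\alpha)L_i^k+\alpha S_i^k .\tag{2.2}$$
Here $\omega^k$ and $z_i^k$ are the unshifted variables, $K$ is the gain, $\bar L_i$ is the target rate, and $\delta_i^0=L_i^0=0$. The original algorithm has $\nu=0$. We introduce $\nu>0$ only for result ii).

As in the FedBack experiments, we count participation events until a target accuracy is first reached. With $\tau=\min\{k:|\omega^k-\omega^*|\le\varepsilon\}$, the cost per client is
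$$\mathcal C_\varepsilon:=\sup_{|\omega^0-\omega^*|\le1}\ \mathbb E\Big[\frac1N\sum_{k<\tau}|I^k|\Big].$$
The cost is infinite if $\tau=\infty$ with positive probability.

We will use the standard energy identity for randomized ADMM (cf. Iutzeler et al., 2013). Let $\Delta_i(z)=z_i^+-z_i$ be the increment in (2.1), and put $\tilde z_i=2\omega-z_i$. For the stacked vectors, $|\tilde z|=|z|$, and $z_i+2\Delta_i=(I-2Q_i)\tilde z_i$. Expanding squared norms shows that, under random sampling with all $p_i>0$,
$$\mathbb E\Big[\sum_i\frac{|z_i^{k+1}|^2}{p_i}\,\Big|\,z^k=z\Big]=\sum_i\frac{|z_i|^2}{p_i}-\sum_i\Big(|\Delta_i|^2+2\tilde z_i^\top Q_i(I-Q_i)\tilde z_i\Big).\tag{2.3}$$

## 3. Separating Controlled from Random Participation

Split the $N\ge3$ clients into two nonempty groups $A$ and $B$ with $w:=|A|/N>1/2$. Let $h>0$ be small, $\kappa=h^{-4}$ and $\Gamma=\operatorname{diag}(1,2)$. Put $\Gamma_i=\Gamma$ on $A$ and $\Gamma_i=0$ on $B$. For $\theta=(x,y,v)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, define
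$$f_i(x,y,v)=\frac\kappa2\Big|h\Gamma_ix+(I-h^2\Gamma_i^2)^{1/2}y\Big|^2+\frac12v^2 .\tag{3.1}$$
Each $f_i$ is $\kappa$-smooth and minimized at $0$. The problem splits into two planes and the coordinate $v$. On each plane the mean Hessian is at least $\kappa w(1-w)h^2I$, so the mean loss is $1$-strongly convex for small $h$.

We run FedBack with
$$\rho=1,\qquad\alpha=0.9,\qquad \bar L_i=0.15\ \ (i\in A),\qquad \bar L_i=1\ \ (i\in B).\tag{3.2}$$
The values $0.9$ and $0.15$ are taken from the experiments of Cummins et al.

**Theorem 1 (Quadratic Separation).** *Fix $N\ge3$ and $0<\varepsilon\le1/4$. On the problems (3.1), as $\kappa\to\infty$:*

1. *The infimum of $\mathcal C_\varepsilon$ over all penalties and all random sampling laws is $\Theta(\kappa^{1/2})$.*
2. *FedBack with $\nu=0$, the parameters (3.2) and a suitable gain $K=\Theta(\kappa^{-1/4})$ has $\mathcal C_\varepsilon=O(\kappa^{1/4})$.*
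3. *Every participation rule, with every penalty, has $\mathcal C_\varepsilon=\Omega(\kappa^{1/4})$.*

The mechanism is as follows. In each plane, the primal and dual errors form an oscillator with frequency of order $h$, which random sampling leaves almost undamped for order $h^{-2}$ rounds. FedBack's trigger measures the size of the dual error. Its integrator therefore raises the participation rate while that size grows and lowers it while it shrinks. This modulation removes energy in both phases. Two frequencies are used so that random sampling cannot reach the target by merely swinging through the minimizer.

**Remark 2.** The penalty $\rho=1$ lies outside Assumption 2 of Cummins et al., which here forces $\rho\ge3\kappa/N$. This is unavoidable. The proof of Thm. 9 shows that with such a penalty every rule costs $\Omega(\kappa)$ on (3.1).

## 4. Theoretical Analysis

Throughout, $h$ is sufficiently small, and $c,C>0$ denote constants that depend only on $N$ and may change from line to line. Bars over client variables denote means over clients.

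For $\rho\le h^{-2}$, the restriction of $Q_i$ to each plane is a rank-one projection multiplied by $\kappa/(\kappa+\rho)\in[1-h^2,1]$. Writing $z_i=(x_i,y_i,v_i)$, the update (2.1) becomes
$$x_i^+=\bar x+h\Gamma_i(y_i-2\bar y),\qquad y_i^+=y_i-\bar y+h\Gamma_i(x_i-2\bar x),\tag{4.1}$$
up to a linear remainder of operator norm $O(h^2)$ that acts on each plane separately.

### 4.1 Damping by the Participation Controller

Assume (3.2), $|\omega^0|\le1$, $h\le K\le1$ and $0\le\nu\le h^2/K$. In Lemmas 3–5 and their proofs, all states are multiplied by $(1+\nu)^k$, so the trigger takes its original form.

Clients in $B$ have $\delta_i^k\le0$ and always participate. Clients in $A$ remain identical, so we drop the index from their controller variables. A round is *active* if $A$ participates and *idle* otherwise. Define
$$s=(x,u):=(x_A,y_A),\qquad \varphi=(\xi,\zeta):=(x_A-\bar x,\ \bar y),\qquad r:=|s|+h,\qquad d:=|\omega-z_A| .$$
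Subscripts on these quantities denote time.

Summing (2.2), as in the tracking proof of Cummins et al., gives
$$\sum_{j<k}(S^j-0.15)=\frac{\delta^k}K+\frac{L^k}{0.9}.\tag{4.2}$$
We have $L^{k+1}\ge0.9$ after an active round $k$ and $L^{k+1}\le0.1$ after an idle one. Hence $\delta^{k+2}\ge\delta^{k+1}$ if $\delta^k\le0$, and $\delta^{k+2}\le\delta^{k+1}$ if $\delta^k>d_k$. Since $\delta$ moves by at most $K$ per round,
$$-2K\le\delta^k\le\sup_jd_j+2K.\tag{4.3}$$

We first reduce the dynamics to the slow variable $s$.

**Lemma 3 (Slow Variables).** *We have $|s_k|\le C$ for $k\le1/h$, and $\max_i|z_i^k|\le C|s_k|+Ce^{-ck}$ for all $k$. There is $k_1=O(\log(1/h))$ such that, for $k\ge k_1$,*
$$|\varphi_k|+|s_{k+1}-s_k|+\big|d_k-|u_k|\big|\le Chr_k .$$

*Proof.* See Appendix A.1. ∎

Put $e_k=(\delta^k-d_k)/K$, and call round $k$ a *start* if $S^{k-1}=0$ and $S^k=1$.

**Lemma 4 (Participation Pattern).** *The following holds from round $k_1$ on, for as long as $|d_{k+1}-d_k|\le K/1000$. A start occurs within $C(1+|e_{k_1}|)$ rounds after $k_1$. From then on $|e_k|\le C$, and pairs of active rounds alternate with runs of $11$ or $12$ idle rounds.*

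*Proof.* See Appendix A.2. ∎

A *cycle* runs from just after one start to just after the next, so it has $13$ or $14$ rounds. A *window* consists of $J=\lceil1/h\rceil$ consecutive cycles. By Lemma 3, $r$ changes by at most a constant factor over any $14J$ rounds after $k_1$. Put $r_*:=K+\nu K/h^2\in[K,2]$.

**Lemma 5 (Dissipation).** *There are a constant $c_0>0$ and a positive definite quadratic form $H$, depending only on $w$, with the following property. Suppose $(1+r_k)h/K\le c_0$ from round $k_1$ to the end of a window. If the window takes $s$ to $s'$ and $r=|s|+h$, then*
$$H(s')\le H(s)-\frac hK\,r^2\,(cr-Cr_*).$$

*Proof.* See Appendix A.3. ∎

**Theorem 6 (Feedback Damping).** *There is $C_0=C_0(N)$ such that the following holds on (3.1) for small $h$. Assume (3.2), $C_0h\le K\le1$, $0\le\nu\le h^2/K$ and $|\omega^0|\le1$. Then, for all $k\ge1$, the unscaled iterates satisfy*
$$\max_i|z_i^k|\le\frac{C}{(1+\nu)^{k}}\min\Big\{1,\ K+\frac{\nu K}{h^2}+\frac K{h^2k}\Big\},\qquad\Big|\frac1k\sum_{j<k}S_i^j-\bar L_i\Big|\le\frac C{Kk}.$$

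*Proof.* We work with the scaled states. For large $C_0$, Lemma 3 verifies the hypothesis of Lemma 4 up to round $1/h$. Since $|e_{k_1}|\le k_1+C/K$, the first cycle begins before round $1/h$.

Let $H_n$ be the value of $H$ after $n$ windows, so $H_0\le C$. While Lemma 5 applies, there is a constant $C_2$ such that
$$H_{n+1}\le H_n-c\frac hKH_n^{3/2}\quad\text{if }H_n^{1/2}\ge C_2r_*,\qquad H_{n+1}\le Cr_*^2\quad\text{otherwise}.$$
These inequalities bound $r$ at the beginning of each window, and hence during the next $14J$ rounds, by a constant $C_3$ independent of $C_0$. Choose $C_0\ge(1+C_3)/c_0$. By induction, Lemma 5 then applies to every window.

In the first alternative, $H^{-1/2}$ increases by at least $ch/(2K)$. Therefore $H_n^{1/2}\le C(r_*+K/(hn))$. A round $k\ge C/h$ lies in a window with $n\ge chk$, while for $k\le C/h$ the minimum in the statement is at least $c$. Together with Lemma 3, this proves the first bound. The second follows from (4.2), (4.3) and $d_k\le C$. ∎

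For $\nu=0$, $K=C_0h$ and $\varepsilon\ge Ch$, every $z_i^k$ is within $\varepsilon$ of the solution after $O(1/(h\varepsilon))$ rounds and stays there. For $K=C_0h$ and $\nu=h/C_0$, the error is at most $Ce^{-chk}$, which is result ii). Larger gains trade speed for tracking. For example, $K=h^{1/2}$ and $\nu=0$ give fixed accuracy on a horizon of order $h^{-3/2}$, over which the realized rates are within $O(h)$ of their targets.

### 4.2 Lower Bounds for the Family

Let $\rho\le h^{-2}$. We consider plane $m\in\{1,2\}$ on its own, with all clients started at $(x_i,y_i)=(1,0)$. In (4.1), $h\Gamma_i$ becomes the scalar $h_i$, equal to $mh$ on $A$ and $0$ on $B$.

**Lemma 7 (Bounded Drift).** *Under any schedule, if $k\le c/h^2$ and $|x_i^j|\le3$ for all $i$ and all $j<k$, then*
$$\max_i|x_i^k-1|\le Ch^2k^2,\qquad\max_ix_i^k-\min_ix_i^k\le Ch^2k .$$

*Proof.* See Appendix A.4. ∎

**Lemma 8 (Undamped Oscillation).** *For every sampling law with all $p_i>0$ there is a number $\Omega_1$ such that, with probability at least $1/2$, both planes satisfy*
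$$|\bar x^k-\cos(m\Omega_1k)|\le0.03\qquad\text{for all }k\le c/h^2 .$$
*The constant $c$ does not depend on the law.*

*Proof.* See Appendix A.5. ∎

**Theorem 9 (Lower Bounds).** *On (3.1), for every $\rho>0$ and $\varepsilon\le1/4$, every participation rule has $\mathcal C_\varepsilon\ge c/h$, and every random sampling law has $\mathcal C_\varepsilon\ge c/h^2$.*

*Proof.* Delete the empty rounds, so that each remaining round costs at least one event. An i.i.d. law that is not always empty remains i.i.d. after this deletion.

If $\rho\ge h^{-2}$, start from $(x,y,v)=(0,0,1)$. With $q=1/(1+\rho)\le1/2$, the update is $v_i^+=(1-2q)\bar v+qv_i$. Hence $\min_iv_i^k\ge(1-q)^k$, and every rule needs at least $c\rho\ge c/h^2$ rounds.

Now let $\rho\le h^{-2}$. For an arbitrary rule, start at $(1,0)$ in the first plane. Lemma 7 and induction give $\bar x^k\ge1/2$ for $k\le c/h$.

For random sampling, start at $(1/\sqrt2,0)$ in both planes. If some $p_i=0$, that client never moves. The second bound of Lemma 7 and induction then keep $|\omega^k|>1/4$ for $k\le c/h^2$. Otherwise we use Lemma 8. Since $\max\{|\cos t|,|\cos2t|\}\ge1/2$ for every $t$, with probability at least $1/2$ we have $|\omega^k|\ge0.47/\sqrt2>1/4$ for all $k\le c/h^2$. ∎

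The unequal targets in (3.2) can be replaced by heterogeneous data.

**Corollary 10 (Identical Targets).** *Fix $N\ge5$, $|B|=2$ and $\varepsilon\le1/4$. Add $\Lambda v$ to one loss in $B$ and $-\Lambda v$ to the other, where $\Lambda=C/\varepsilon$ with $C$ large. For small $h$, the bounds of Thm. 9 still hold, while FedBack with $\bar L_i=0.15$ for all clients, $\rho=1$, $\alpha=0.9$, $\nu=0$ and $K=C_0h$ has cost $O(1/h)$.*

*Proof.* The planes are unaffected. For $\rho\ge h^{-2}$, the initial errors in $v$ change by at most $\Lambda h^2$. So the proof of Thm. 9 applies.

For $\rho=1$, as long as both clients in $B$ participate, their coordinates $v_i^k$ are shifted by $\mp\Lambda(1-2^{-k})$ and no other state changes. For $k\ge1$ their trigger values are at least $\Lambda/2-1$, whereas $\delta_i^k\le Kk$. They therefore participate in every round $k\le(\Lambda/2-1)/K$. Up to that round $\omega^k$ is the same as in Thm. 6, which gives accuracy $\varepsilon$ by then. ∎

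In this corollary, the two clients in $B$ exceed their targets during the run because their thresholds are still rising.

### 4.3 A Limit for General Quadratic Problems

We return to the general setting of Sec. 2. A rule has *overshoot* at most $R$ if $\max_i|z_i^k-z_i^*|\le R$ almost surely for $k<\tau$, from every initial point with $|\omega^0-\omega^*|\le1$. Let $\gamma^2>0$ be the smallest eigenvalue of $\frac1N\sum_iQ_i$.

**Theorem 11 (Square-Root Limit).** *Suppose $|\nabla f_i(\omega^*)|\le\rho/4$ for all $i$, and let $\varepsilon\le1/2$. Any uniform sampling law has cost $U\le17/(16\varepsilon^2\gamma^2)$. With the same penalty, every rule with overshoot at most $R$ satisfies*
$$\mathcal C_\varepsilon\ \ge\ \frac1{24R\gamma}-\frac12\ \ge\ \frac{\varepsilon\sqrt U}{25R}-\frac12 .$$

*Proof.* We measure all states from the fixed point. Since $\sum_i\nabla f_i(\omega^*)=0$, we have $|z^0|^2\le17N/16$. Also $\omega=(I-Q_i)\tilde z_i-\Delta_i$, so Cauchy–Schwarz in each eigendirection of $Q_i$ gives
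$$\omega^\top Q_i\omega\le\tilde z_i^\top Q_i(I-Q_i)\tilde z_i+|\Delta_i|^2 .$$
Summing (2.3) with $p_i=p$ yields $p\gamma^2\sum_k\mathbb E|\omega^k|^2\le17/16$. The expected number of events per client is $p\sum_k\mathbb P(\tau>k)$, so Markov's inequality gives the bound on $U$.

For the lower bound, start with server error $e$, a unit eigenvector for $\gamma^2$. Put $F_i=3R|Q_ie|$ and let $F$ be the mean of the $F_i$. Since $Q_i^2\preceq Q_i$, we have $F\le3R\gamma$. The numbers $t_i=e^\top z_i+F_i$ are initially at least $3/4$. By (2.1), a participating client satisfies $t_i^+\ge e^\top\omega=\bar t-F$.

Compare $t$ with the process $t'$ that starts at $3/4$ and performs $t_i'\leftarrow\bar t'-F$ under the same realized schedule. By monotonicity, $t_i\ge t_i'$. The sum $\sum_i(t_i'-\bar t')^2$ starts at zero, and in round $k$ it changes by at most $\sum_{i\in I^k}\big(F^2-(t_i'-\bar t')^2\big)$. It is nonnegative, so over rounds containing $E$ events, the squared deviations at those events sum to at most $EF^2$.

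Each event lowers $\bar t'$ by $(t_i'-\bar t'+F)/N$. By Cauchy–Schwarz, the total decrease is at most $2EF/N$. Hence
$$e^\top\omega\ge\tfrac34-F-2FE/N .$$
Reaching $|\omega|\le1/2$ requires $E/N\ge1/(8F)-1/2$. This proves the first inequality, and the bound on $U$ gives the second. ∎

*Proof of Theorem 1.* Thm. 9 gives part 3 and the lower bound in part 1. Thm. 6 with $K=C_0h$ gives part 2. For $\rho=1$ we have $\gamma^2\ge ch^2$, so Thm. 11 gives the upper bound in part 1. ∎

By Thm. 6, FedBack has constant overshoot on (3.1). The square root in Thm. 11 is therefore optimal for fixed $\varepsilon$ and $N$. The factor $1/R$ in the first inequality is optimal as well.

**Proposition 12 (Overshoot).** *Let $N=6$, $\rho=1$ and $\varepsilon=1/4$. There are least-squares problems on $\mathbb R^2$, with a common minimizer and $\gamma=\Theta(h)$, such that for every $R$ with $C\le R\le c/(h\log(1/h))$ some rule has overshoot at most $R$ and cost $O(1/(hR))$.*

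*Proof.* See Appendix A.6. ∎

At the largest $R$ this cost is $O(\log(1/h))$. Full participation has overshoot at most $\sqrt6$ by (2.3), so it costs $\Omega(1/h)$. Without a bound on the iterates, the gain can thus be exponential. The rule in Prop. 12 uses knowledge of the solution and is only shown to reach the target, not to remain there.

## 5. Conclusion

The 50% saving reported for FedBack is not an upper limit. On the family (3.1), the unmodified controller improves the cost of the best random sampling scheme from $\kappa^{1/2}$ to $\kappa^{1/4}$, and no participation rule attains a better order. Under the hypotheses of Thm. 11, a quadratic gain is the most that participation control with bounded iterates can provide.

The separation is asymptotic and its constants are not optimized. We do not claim that it explains the neural network experiments. For $\nu=0$ we prove convergence only to a neighborhood of radius $O(K)$. It remains open whether the speedup can occur with identical targets once every controller has left its initial transient.

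## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 3

Put $\sigma=h^2+\nu\le2h$. The planar state is a linear function of $(s,\varphi)$. By (4.1), up to errors $O(\sigma(|s|+|\varphi|))$, an idle round gives
$$s^+=s,\qquad\xi^+=(1-w)\xi,\qquad\zeta^+=w\zeta,\tag{A.1}$$
and an active round gives
$$\begin{aligned}x^+&=x-\xi+h\Gamma(u-2\zeta),&\xi^+&=(1-w)h\Gamma(u-2\zeta),\\ u^+&=u-\zeta-h\Gamma(x-2\xi),&\zeta^+&=-wh\Gamma(x-2\xi).\end{aligned}\tag{A.2}$$
In both cases $|\varphi^+|\le(w+Ch)|\varphi|+Ch|s|$ and $|s^+-s|\le C|\varphi|+Ch|s|$.

Let $w_1=(1+w)/2$. For a large constant $C_1$ and small $h$, these inequalities imply
$$|\varphi^+|-C_1h|s^+|\le w_1\big(|\varphi|-C_1h|s|\big).$$
Hence $|\varphi_k|\le C_1h|s_k|+w_1^k$ and $|s_{k+1}-s_k|\le Ch|s_k|+Cw_1^k$. In particular, $|s_k|\le Ce^{Chk}$.

Since $\rho=1$, each participation halves the unscaled coordinate $v_i$. By (4.2) and the lower bound in (4.3), every client participates at least $0.15k-2$ times in the first $k$ rounds. The scaled coordinates therefore satisfy $|v_i^k|\le Ce^{-ck}$.

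Choose $k_1=O(\log(1/h))$ so that all exponentially decaying terms are at most $h^2$. The claims follow, using $z_A-\omega=(\xi,\ u-\zeta,\ v_A-\bar v)$. ∎

### A.2 Proof of Lemma 4

Round $k$ is active exactly when $e_k\le0$, and
$$e_{k+1}=e_k+L^k-0.15+\eta_k,\qquad|\eta_k|\le0.001 .$$
The increment is at least $0.74$ if round $k-1$ was active and at most $-0.049$ if it was idle. Its absolute value is always at most $1$. This gives the bound on the first start.

Let $k>k_1$ be a start. From $e_{k-1}>0\ge e_k$ we get $-0.151\le e_k\le0$ and $L^{k-1}\le0.151$, so $L^k\le0.016$. Thus $e_{k+1}<0$, and round $k+1$ is active.

Let $j\ge2$, and suppose that rounds $k+2,\dots,k+j-1$ are idle. By (4.2),
$$e_{k+j}=e_k+2-0.15j-\frac{L^{k+j}-L^k}{0.9}+\eta,\qquad|\eta|\le0.001j,\qquad0\le L^{k+j}\le10^{2-j}.$$
For $2\le j\le12$, this is at least $1.849-0.151j-10^{2-j}/0.9>0$. For $j=14$, it is at most $-0.1+0.018+0.014<0$. So the next start is $k+13$ or $k+14$, and $|e|\le15$ in between. ∎

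### A.3 Proof of Lemma 5

For small $c_0$, Lemma 3 verifies the hypothesis of Lemma 4. Throughout the window, $r_k$ is comparable to its initial value $r$. In this proof the subscript $j=0,\dots,J$ counts cycles.

**The map over one cycle.** By (A.2) and Lemma 3, just after an active round we have $\xi=(1-w)h\Gamma u$ and $\zeta=-wh\Gamma x$, up to $O(\sigma r)$. Suppose that $g-1\le12$ idle rounds and then one active round follow. By (A.1) and (A.2), up to $O(\sigma r)$,
$$x\leftarrow x+\big(1-(1-w)^g\big)h\Gamma u,\qquad u\leftarrow u-(1-w^g)h\Gamma x .$$
A cycle of length $\ell$ consists of two such pieces, with $g=1$ and $g=\ell-1$. If cycle $j$ has length $\ell_j$, then
$$x_{j+1}=x_j+a_{\ell_j}h\Gamma u_j+O(\sigma r),\qquad u_{j+1}=u_j-b_{\ell_j}h\Gamma x_j+O(\sigma r),\tag{A.3}$$
where $a_\ell=1+w-(1-w)^{\ell-1}$ and $b_\ell=2-w-w^{\ell-1}$.

Put $\pi_j=\ell_j-40/3$. Since $\ell_j\in\{13,14\}$, we can write $a_{\ell_j}=\bar a+a'\pi_j$ and $b_{\ell_j}=\bar b+b'\pi_j$, with
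$$\bar a=\tfrac13(2a_{13}+a_{14}),\quad\bar b=\tfrac13(2b_{13}+b_{14}),\quad a'=w(1-w)^{12},\quad b'=(1-w)w^{12}.$$
The condition $w>1/2$ gives $\bar a>\bar b>0$ and $b'>a'>0$. Therefore $\chi:=\bar ab'-\bar ba'>0$.

Define $H(s)=\bar b|x|^2+\bar a|u|^2$, $G(s)=x^\top\Gamma u$ and $G_j=G(s_j)$. By (A.3),
$$H(s_{j+1})-H(s_j)=-2\chi h\pi_jG_j+O(\sigma r^2).\tag{A.4}$$

**The sign imposed by the controller.** Each cycle contains two active rounds, and $2-0.15\ell_j=-0.15\pi_j$. Lemmas 3 and 4 give $\delta/K=|u|/K+O(1)$. Hence (4.2) yields
$$\sum_{i<j}\pi_i=-\frac{20}{3K}\big(|u_j|-|u_0|\big)+\beta_j,\qquad|\beta_j|\le C.\tag{A.5}$$
With $D_j=|u_{j+1}|-|u_j|=O(hr)$, the main term in (A.4) is
$$\frac{40\chi}{3K}\,hG_jD_j-2\chi h(\beta_{j+1}-\beta_j)G_j .$$
Since $G_{j+1}-G_j=O(hr^2)$, summation by parts bounds the total contribution of the second term by $O(hr^2)$.

For the first term, put $E_j=|u_{j+1}|^2-|u_j|^2$. By (A.3), $E_j=-2b_{\ell_j}hG_j+O(\sigma r^2)$. Also $E_jD_j\ge cE_j^2/r$. Therefore
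$$hG_jD_j=-\frac{E_jD_j}{2b_{\ell_j}}+O(\sigma hr^3)\le-c\,\frac{h^2G_j^2}{r}+C\sigma hr^3 .$$
Using $hr/K\le1$ and summing over the window,
$$H(s_J)-H(s_0)\le-\frac{ch^2}{Kr}\sum_{j<J}G_j^2+\frac{C\sigma}hr^2 .\tag{A.6}$$

**The size of the dissipation.** Define the linear maps $Fs=(\bar a\Gamma u,-\bar b\Gamma x)$ and $F's=(a'\Gamma u,-b'\Gamma x)$. By (A.3),
$$s_j=s_0+h\sum_{i<j}Fs_i+h\sum_{i<j}\pi_iF's_i+O(\sigma r/h).$$
By (A.5), the partial sums of $\pi_i$ are $O(1+r/K)$. The total variation of $s_i$ over the window is $O(r)$. Summation by parts thus bounds the term containing $F'$ by $Ch(1+r/K)r$. Since $K\le1$ and $\sigma/h\le2h/K$, Gronwall's inequality gives
$$|s_j-e^{jhF}s_0|\le C(1+r)\frac hK\,r\le Cc_0r .$$

The function $t\mapsto G(e^{tF}s)$ is a sum of two sinusoids with the distinct frequencies $2\sqrt{\bar a\bar b}$ and $4\sqrt{\bar a\bar b}$. Their amplitudes are positive multiples of the contributions of the two planes to $H(s)$. It therefore vanishes on $[0,1]$ only if $s=0$. By compactness and homogeneity,
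$$\int_0^1G(e^{tF}s)^2\,dt\ge c|s|^4 .$$

If $|s_0|\ge h$, it follows for small $c_0$ and $h$ that $\sum_{j<J}G_j^2\ge cr^4/h$. Since $\sigma/h=(h/K)r_*$, inequality (A.6) proves the lemma. If $|s_0|<h$, then $r\le2r_*$, and the lemma follows from (A.6) after enlarging $C$. ∎

### A.4 Proof of Lemma 7

As long as all $|y_i|\le1/h$, (4.1) gives $y_i^+=y_i-\bar y+O(h)$ for participating clients. With $p=|I^j|/N$, it follows that
$$|\bar y^{j+1}|\le(1-p)|\bar y^j|+pCh .$$
Hence $|\bar y^j|\le Ch$ and $|y_i^j|\le Chj$. For $j\le k\le c/h^2$, this maintains $|y_i^j|\le1/h$.

By (4.1), every update before round $k$ now satisfies $|x_i^+-\bar x|\le\eta:=Ch^2k$. This gives the first bound.

Let $D=\max_ix_i-\min_ix_i$. The mean $\bar x$ is at least $D/N$ away from both extremes, so $D$ cannot increase when $D\ge N\eta$. Otherwise it increases by at most $2\eta$. Thus $D\le(N+2)\eta$. ∎

### A.5 Proof of Lemma 8

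Fix a plane. Let $\Pi=\operatorname{diag}(p_i)$ and $W=\sum_i1/p_i$, and use the inner product
$$\langle z,z'\rangle=\frac1W\sum_i\frac{z_i^\top z_i'}{p_i}.$$
Its norm satisfies $\|z^0\|=1$, $\|z\|\le\max_i|z_i|$ and $\|\Pi z\|\le|z|/\sqrt W$. By (2.3), $\|z^k\|^2$ is a supermartingale. By Jensen's inequality, the mean update $Mz=z+\Pi\Delta(z)$ is nonexpansive. Put $\mu^k=M^kz^0$.

**The mean rotates.** Define
$$\hat h=\frac{\sum_ip_ih_i}{\sum_ip_i},\quad V=\sum_ip_i(\hat h-h_i)^2,\quad\Omega=\sqrt{V/W},\quad g_i=p_i(\hat h-h_i),\quad\psi_i=h_ig_i+\frac{\Omega^2}{p_i}.$$
Then $0<\Omega\le Ch$, and $\Omega$ for the second plane is exactly twice its value $\Omega_1$ for the first. We have $\sum_ig_i=0$ and $\sum_ih_ig_i=-V$, hence $\sum_i\psi_i=0$. Also $|g_i|\le\sqrt V\le Ch$ and $|\psi_i|\le Ch\sqrt V$.

Consider the states $a_i=(1,-\hat h)$ and $b_i=(\psi_i,g_i)$. Substitution into (4.1) gives
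$$\Delta_i(a)=(0,\ \hat h-h_i)+O(h^2),\qquad\Delta_i(b)=(-\Omega^2/p_i,\ 0)+O(h^2\sqrt V).$$
By the norm inequalities above,
$$\|Ma-a-b\|\le Ch^2,\qquad\|Mb-b+\Omega^2a\|\le Ch^2\Omega,\qquad\|b\|\le Ch .$$
So $\hat z^k=\cos(\Omega k)\,a+\Omega^{-1}\sin(\Omega k)\,b$ satisfies $\|M\hat z^k-\hat z^{k+1}\|\le Ch^2$.

The state $z'_i=(0,g_i/\Omega)$ has norm one and is orthogonal to $z^0$. Since $M$ is nonexpansive and $|\Omega^{-1}\sin(\Omega k)\psi_i|\le Ch^2k$, we obtain
$$\|\mu^k-\cos(\Omega k)z^0-\sin(\Omega k)z'\|\le C(h+h^2k).\tag{A.7}$$
Let $T=\lfloor\eta/h^2\rfloor$ for a small constant $\eta$, and take $h\le\eta$. Then $\eta':=1-\|\mu^T\|^2\le C\eta$.

**The trajectory follows its mean.** The process $Y_k=M^{T-k}z^k$ is a martingale with $Y_0=\mu^T$. The quadratic forms $\mathcal D_j(z)=\|z\|^2-\|M^jz\|^2$ are positive semidefinite. For any stopping time $t\le T$,
$$1-\eta'\le\mathbb E\|Y_t\|^2\le\mathbb E\|z^t\|^2\le1 .$$
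Hence $\mathbb E\|Y_t-Y_0\|^2\le\eta'$ and $\mathbb E\,\mathcal D_{T-t}(z^t)\le\eta'$. Also $\mathcal D_{T-t}(\mu^t)\le\eta'$. Therefore
$$\mathbb E\|z^t-\mu^t\|^2=\mathbb E\|Y_t-Y_0\|^2+\mathbb E\,\mathcal D_{T-t}(z^t-\mu^t)\le5\eta' .$$
Let $t$ be the first round with $\|z^t-\mu^t\|>0.01$, capped at $T$. For small $\eta$, Markov's inequality shows that with probability at least $3/4$ there is no such round up to $T$.

On that event, (A.7) shows that $\langle z^0,z^k\rangle$, which is a weighted mean of the $x_i^k$, is within $0.02$ of $\cos(\Omega k)$ for all $k\le T$. By induction with Lemma 7, the $x_i^k$ differ from each other by at most $C\eta\le0.01$ and remain in $[-3,3]$. Hence $|\bar x^k-\cos(\Omega k)|\le0.03$. A union bound over the two planes completes the proof. ∎

### A.6 Proof of Proposition 12

With $\kappa=h^{-4}$, take
$$f_1=\tfrac\kappa2\big(hx+\sqrt{1-h^2}\,y\big)^2,\qquad f_2=\tfrac\kappa2y^2,\qquad f_3=\dots=f_6=0 .$$
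Then $\gamma=\Theta(h)$. Clients $3,\dots,6$ will always be selected together. Put $t=y_1+y_2$ and $u=(y_1-y_2)/2$, so that $\bar y=(t+4y_3)/6$.

Suppose the $x_i$ are $O(1)$ and all states are bounded by $R\le1/h$. Clients $1$ and $2$ follow (4.1), and the others copy $\omega$. A round of full participation therefore gives
$$\binom{t^+}{y_3^+}=\begin{pmatrix}2/3&-4/3\\1/6&2/3\end{pmatrix}\binom t{y_3}+O(h),\qquad u^+=u+O(h),$$
$$\bar x^+=\bar x+\frac{hu}6+O\big(h|t|+h|y_3|+h^2R\big).$$
The matrix has spectral radius $\sqrt{2/3}$. If $|x^0|\le1/8$, a constant number of full rounds thus reaches the target. Assume $|x^0|>1/8$.

**Seeding.** If $|y^0|<h|x^0|/4$, select client $1$ once, which gives $t=y^0-hx^0+O(h^2)$. Otherwise do nothing, so $t=2y^0$. In both cases $|t|\ge\max\{h/16,|y_3|\}$.

**Amplification.** Keep client $1$ idle, so that the $x_i$ are only averaged. Selecting $\{3,\dots,6\}$ fixes $t$ and multiplies $y_3-t/2$ by $2/3$. Selecting $\{2\}$ fixes $y_3$ and multiplies $t+4y_3$ by $5/6$, up to an error $O(h^4R)$.

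For a large constant $n$, a block of $n$ rounds of the first kind and then $n$ of the second multiplies $t$ by a factor in $[-3,-3/2]$ and preserves $|y_3|\le|t|$. Let $R'$ be $R$ divided by a large constant. After $O(\log(1/h))$ blocks, we can stop with $R'\le|t|\le9R'$ and with $t$ of the same sign as $x^0$. Then $u=y_1-t/2$ has the opposite sign and size $\Theta(R')$.

**Release.** Now use full participation. During $O(1/(hR'))$ rounds, $u$ changes by $O(1/R')$, and $|t|+|y_3|\le CR'e^{-ck}+Ch$ after $k$ of these rounds. So $\bar x$ changes sign after $k=\Theta(1/(hR'))$ rounds. At that moment
$$|\omega|\le ChR'+CR'e^{-ck}+Ch\le\tfrac14,$$
because $hR\log(1/h)\le c$. All states are bounded by $CR'\le R$. The total number of rounds is $O(\log(1/h)+1/(hR))=O(1/(hR))$. ∎
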